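\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp leakage thresholds for multitaper spectral estimation and Catalan's constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the point at which spectral leakage makes estimation impossible, and determine the order of the error throughout the transition. Consider $N$ observations of a stationary Gaussian process whose spectrum satisfies $|(\log S)''|\le B$. Multitaper estimators with tapers fixed in advance can recover $\log S$ up to $B\sim N/\log N$, and no further. For arbitrary estimators the threshold is $B\sim \pi N/(4G)$, where $G$ is Catalan's constant. Below it, the minimax Mean Squared Error (MSE) follows the classical rate with $N$ replaced by $N-4GB/\pi$. In a critical window the MSE has order $(\log N)^{-2/3}$, and beyond the window it grows cubically, up to an explicit logarithm. The optimal estimators are built from prefiltered Thomson estimates, each with the critical number of Slepian tapers.
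\end{abstract}

\maketitle

\section{Introduction}

Thomson's multitaper method \cite{Th} uses Slepian sequences \cite{Sl} to keep the strong parts of a spectrum from leaking into the weak ones. Abreu and Romero \cite{AR} showed that the spectral window of the critical number $K$ of tapers is within $O(\log N/K)$ of an ideal band-pass kernel in $L^1$. They concluded that, for a $C^2$ spectrum $S$, variance dominates leakage and the MSE is $O(N^{-4/5})$. Their leakage term is proportional to $\max S$, so it says little about frequencies where $S$ is small.

We put the same smoothness assumption and the same error on the logarithmic scale, and ask \emph{exactly where leakage takes over, and what happens at that point}. There are two sharp thresholds, one for all spectral windows and one for all estimators. The second rests on the following observation: every admissible log-spectrum is the lower envelope of translates of a single quadratic spline. Since leakage adds power, one can prefilter the data against each translate and keep the smallest multitaper estimate.

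Prefiltering is a classical remedy for leakage \cite{BT}, and the log-multitaper estimator of a fixed spectrum was analyzed in \cite{RiSi}. The closest earlier work is that of Dahlhaus \cite{Da}, on the relative error of tapered estimators over classes that grow with $N$, and that of Karnik, Romberg and Davenport \cite{KRD}, who showed that using fewer Slepian tapers protects against a high dynamic range. Romero and Speckbacher \cite{RoSp} proved that Thomson's estimator is minimax in the uniform norm when $\|S\|_{C^2}\le1$, and called for benchmarks that reflect such practical concerns. None of these works identifies a threshold beyond which every choice of tapers, or every estimator, fails.

\section{The multitaper method on the logarithmic scale}

We use angular frequencies. Let $\T=\mathbb{R}/2\pi\mathbb{Z}$, let $d\mu=d\theta/2\pi$, and let $|\theta|$ be the distance to $0$ in $\T$. We observe $x(0),\dots,x(N-1)$, where $x$ is a real, zero-mean, stationary Gaussian process with spectrum $S$. A \emph{taper} is an element $p(\theta)=\sum_{t=0}^{N-1}p_te^{it\theta}$ of the space $\mathcal P_N$ of polynomials of degree less than $N$. The tapered sums $x[p]=\sum_t p_tx(t)$ satisfy
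\begin{equation}\label{eq_cov}
\EE\{x[p]\,\overline{x[q]}\}=\int p\,\overline q\,S\,d\mu .
\end{equation}
A \emph{multitaper estimator} of $S(\xi)$ is a finite sum
\begin{equation}\label{eq_mt}
\widehat S=\sum_k|x[p_k]|^2
\end{equation}
whose tapers do not depend on the data. Its expectation is $\int\rho S\,d\mu$, where $\rho=\sum_k|p_k|^2$ is the \emph{spectral window}. Every nonnegative quadratic form in the data is of this type.

The \emph{Slepian functions} $U_k=U_k(N,W)$ are the orthonormal eigenfunctions of the compression of $\mathbf 1_{[-W,W]}$ to $\mathcal P_N$, with eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$. Thomson's estimator takes $p_k=K^{-1/2}U_k(\cdot-\xi)$ for $k<K=\lfloor NW/\pi\rfloor$. Its eigenvalue-weighted variant takes $p_k=(\lambda_k/K)^{1/2}U_k(\cdot-\xi)$ for all $k$.

Write $S=e^V$. Let $\mathcal V_B$ be the class of even functions $V$ on $\T$ whose derivative is $B$-Lipschitz. The largest ratio $\max S/\min S$ in this class is $e^{\pi^2B/4}$ (Lemma \ref{lem_euler}). The minimax MSE is
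\[
R(N,B)=\sup_{\xi\in\T}\ \inf_{\widehat V}\ \sup_{V\in\mathcal V_B}\EE\big(\widehat V-V(\xi)\big)^2,
\]
where $\widehat V$ is any function of the observations. We define $R_{\rm mt}(N,B)$ in the same way, but allow only $\widehat V=\log\widehat S$ with $\widehat S$ as in \eqref{eq_mt}. In both cases the estimator may depend on $N$, $B$ and $\xi$. Set
\[
\gamma=\frac{4G}{\pi}=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}=1.1662\ldots
\]

\begin{theorem}[Threshold for arbitrary estimators]\label{th_main}
Let $N\ge1$ and $B\ge4$, and set $n=N-\gamma B$ and $L=\log B$. Then, with absolute constants,
\[
R(N,B)\asymp
\begin{cases}
B^{2/5}n^{-4/5}, & n\ge B^{1/2}L^{5/6},\\[4pt]
L^{-2/3}, & -B^{1/3}L^{4/9}\le n\le B^{1/2}L^{5/6},\\[4pt]
\dfrac{|n|^3}{B\log^2(2B/|n|)}, & n\le -B^{1/3}L^{4/9}.
\end{cases}
\]
\end{theorem}

Thus leakage costs $\gamma B$ observations. As $B\to\infty$, consistent estimation is possible if and only if
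\[
(\gamma B-N)_+=o\big(B^{1/3}\log^{2/3}B\big).
\]
Tapers that are chosen before seeing the data fail earlier.

\begin{theorem}[Threshold for spectral windows]\label{th_mt}
Let $0<\varepsilon<1$ and let $B$ be sufficiently large in terms of $\varepsilon$. Then, with constants depending only on $\varepsilon$,
\begin{align*}
R_{\rm mt}(N,B)&\asymp (B/N)^{4/5} &&\text{if } N\ge(1+\varepsilon)B\log B,\\
R_{\rm mt}(N,B)&\gtrsim B^{2\varepsilon} &&\text{if } N\le(1-\varepsilon)B\log B.
\end{align*}
\end{theorem}

Even in the first range, every multitaper estimator loses a factor $B^{2/5}$ against the minimax rate.

\section{Analysis of prefiltered spectral windows}

The functions $V,\Phi,\Psi$ below are real, periodic, and have a Lipschitz derivative. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Weighted polynomials}
Let $\Lambda$ be the Fourier multiplier $e^{ik\theta}\mapsto|k|e^{ik\theta}$. Testing on exponentials gives
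\begin{align}
\Lambda \Phi(\theta)&=\frac1{4\pi}\int_0^\pi\frac{2\Phi(\theta)-\Phi(\theta+y)-\Phi(\theta-y)}{\sin^2(y/2)}\,dy\label{eq_diff}\\
&=\frac1\pi\int_{-\pi}^{\pi}\Phi''(y)\log\Big|2\sin\frac{\theta-y}2\Big|\,dy.\label{eq_log}
\end{align}
The function $\frac12\Lambda V$ is the group delay of the minimum-phase filter with gain $\sqrt S$. We will see that $N+\Lambda V$ acts as a local sample size.

We call a continuous function $u$ on $\T$ \emph{$\nu$-regular} if $u\ge\nu\ge1$ and $u(\theta)\le A\,u(y)$ whenever $|\theta-y|\le1/\nu$. Implied constants may depend on $A$. In each application $A$ is absolute, or depends only on $\varepsilon$, because we will have either $u\asymp\nu$ or
\begin{equation}\label{eq_crit}
u(\theta)\asymp\nu+B|\theta+a|^2\quad\text{for some } a,\qquad \nu\gtrsim B^{1/3}.
\end{equation}

\begin{lemma}\label{lem_filter}
Let $m$ be an integer and let $u=m+\Lambda\Phi$ be $\nu$-regular.
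\begin{itemize}
\item[(a)] There is $q\in\mathcal P_{m+1}$ with $|q|^2e^\Phi\asymp1$ on $\T$.
\item[(b)] Every $p\in\mathcal P_m$ satisfies $|p(\theta)|^2e^{\Phi(\theta)}\lesssim u(\theta)\int|p|^2e^\Phi d\mu$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem_max}
If $p\in\mathcal P_N$, then $|p|^2e^\Psi$ attains its maximum at a point where $N+\Lambda\Psi\ge0$.
\end{lemma}

Both lemmas are proved in Section \ref{sec_tech}. The first follows the method of discretizing a logarithmic potential \cite{To}, and the second is a form of the Mhaskar--Saff principle \cite{MS}.

\subsection{The Euler spline}
Let $E$ be the even periodic function with $E(0)=0$ and $E''=\operatorname{sgn}\cos\theta$. Then $E(\theta)=\theta^2/2$ for $|\theta|\le\pi/2$, and
\[
E(\theta)=\frac{\pi^2}8-\frac4\pi\sum_{j\ge0}(-1)^j\frac{\cos(2j+1)\theta}{(2j+1)^3}.
\]
Hence $\Lambda E(0)=-\gamma$, $\Lambda E(\pi)=\gamma$, and $(\Lambda E)'(\theta)=\frac1\pi\log\frac{1+\sin\theta}{1-\sin\theta}$. It follows that
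\[
\sigma:=\gamma+\Lambda E\asymp|\theta|^2 .
\]
For $|a|\le\pi/2$ put $E_a(\theta)=B\big(E(\theta+a)-E(a)\big)$. Then $E_a'(0)=Ba$, and
\begin{equation}\label{eq_Ea}
N+\Lambda E_a=n+B\sigma(\cdot+a),\qquad |E_a(\theta)-E_{a'}(\theta)|\le B|a-a'||\theta| .
\end{equation}
The next lemma is a comparison argument of Kolmogorov's type (see \cite{Ko}). It does not require $V$ to be even.

\begin{lemma}\label{lem_euler}
If $|V''|\le B$, then $a_0=V'(0)/B$ satisfies $|a_0|\le\pi/2$, and $V-V(0)\le E_{a_0}$ on $\T$. In particular, $\max V-\min V\le\pi^2B/4$.
\end{lemma}

\begin{proof}
Since $V'$ has mean zero, $|V'(0)|\le B\int|\theta|\,d\mu=\pi B/2$. The function $E_{a_0}-V+V(0)$ is convex on the arc $|\theta+a_0|\le\pi/2$. It vanishes with its derivative at the point $0$ of that arc, so it is nonnegative there. On the complementary arc it is concave, with nonnegative boundary values. For the last claim, translate a minimum point of $V$ to $0$.
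\end{proof}

We will perturb $E_a$ by two kinds of functions. First, fix an even periodic function $\phi_0\ge|\theta|$ that is smooth away from $0$ and equals $|\theta|$ for $|\theta|\le2$. For $0<w\le1$, let $\phi_w=\theta^2/(2w)$ on $[-w,w]$ and $\phi_w=\phi_0-w/2$ elsewhere. Then $\phi_w''=w^{-1}\mathbf 1_{[-w,w]}+O(1)$. Using \eqref{eq_log}, we have
\begin{equation}\label{eq_phi}
(|\theta|-w)_+\le\phi_w\lesssim\min\Big(|\theta|,\frac{|\theta|^2}w\Big),\qquad
\|\Lambda\phi_w\|_\infty\le\frac2\pi\log\frac1w+C .
\end{equation}

Second, fix a smooth even $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and let $\chi_g(\theta)=\chi(|\theta|/g)$ for $0<g\le1$. By \eqref{eq_diff}, $\|\Lambda\chi_g\|_\infty\le C/g$, and $\Lambda\chi_g\ge c/g$ on $[-g,g]$. Choose a large absolute constant $A_2$, and then a large $A_1$. Whenever $g=A_1\sqrt{\nu/B}\le1$, the bump $\beta_\nu=A_2\nu g\chi_g$ satisfies
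\begin{equation}\label{eq_bump}
8\nu\le B\sigma+\Lambda\beta_\nu\asymp\nu+B|\theta|^2 .
\end{equation}
Indeed, $\Lambda\beta_\nu\ge cA_2\nu$ on $[-g,g]$, while elsewhere $B\sigma\ge cA_1^2\nu$ dominates $|\Lambda\beta_\nu|\le CA_2\nu$.

\subsection{Prefiltered Slepian tapers}\label{sec_tapers}
For upper bounds we may take $\xi=0$: replacing each taper $p$ by $p(\cdot-\xi)$ replaces $S$ by $S(\cdot+\xi)$ in \eqref{eq_cov}. We will not use that $V$ is even.

A \emph{model at level $\nu\ge1$} is a function $\Phi$ such that $N+\Lambda\Phi$ is $3\nu$-regular. Given a model, put $M=\lceil\nu\rceil$. Then $N-M+\Lambda\Phi$ is $\nu$-regular, so Lemma \ref{lem_filter} provides a \emph{prefilter} $q\in\mathcal P_{N-M+1}$ with $|q|^2e^\Phi\asymp1$.

Let $K\le\nu/4$ be an integer larger than a suitable constant, and let $W=\pi K/M$. Then $K$ is the critical number of Slepian functions $U_k=U_k(M,W)$. Their accumulated window $\rho_K=\sum_{k<K}|U_k|^2$ satisfies
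\begin{equation}\label{eq_AR}
\rho_K\le M,\qquad \int_{|\theta|>W}\rho_K\,d\mu\lesssim\log K .
\end{equation}
This is the leakage estimate of \cite{AR}, with $\log K$ in place of $\log M$. Indeed, the proof of \cite[Lemma 3.1]{AR} bounds the integral by $1+\sum_k\lambda_k(1-\lambda_k)$. With $D_M(y)=\sin(My/2)/\sin(y/2)$, this sum equals
\[
\iint_{|\theta|\le W<|y|}|D_M(\theta-y)|^2d\mu\,d\mu\lesssim\int_0^\pi\min(y,W)\min(M^2,y^{-2})\,dy\lesssim\log K .
\]

For $|y|\le W$, consider the span of the $K$ tapers $q\,U_k(\cdot-y)\in\mathcal P_N$. Let $p_0,\dots,p_{K-1}$ be an orthonormal basis of this space in $L^2(e^\Phi d\mu)$, and put
\[
\rho=\frac1K\sum_k|p_k|^2e^\Phi,\qquad J=[y-W,y+W]\subseteq[-2W,2W].
\]
The value $K\rho(\theta)$ is the maximum of $|p(\theta)|^2e^{\Phi(\theta)}$ over unit vectors $p$ of the span. Therefore $K\rho\asymp\rho_K(\cdot-y)$. The moment $\int_J\theta\rho\,d\mu$ is continuous in $y$ and has opposite signs at $y=\pm W$. We fix $y$ so that it vanishes. With $\tau=K^{-1/2}$, \eqref{eq_AR} gives
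\begin{equation}\label{eq_window}
\int\rho\,d\mu=1,\qquad \rho\lesssim\frac1W,\qquad \int_{\T\setminus J}\rho\,d\mu\le C\tau\le\frac12,\qquad\int_J\theta\rho\,d\mu=0 .
\end{equation}
The estimate associated with the model is
\[
Y=\log\Big(\frac1K\sum_{k<K}|x[p_k]|^2\Big).
\]
Its lower tail is controlled by the values of $V$ near $0$ alone, however wrong the model is elsewhere.

\begin{lemma}\label{lem_dev}
Let $f=V-\Phi$ and $v,d\in\mathbb R$.
\begin{itemize}
\item[(a)] If $f\ge v+d\cdot\theta$ on $[-2W,2W]$, then
\[
\EE(v-Y)_+^2\lesssim\tau^2\exp\big(-c|d|W/\sqrt\tau\big).
\]
\item[(b)] If $f\le v+d\cdot\theta$ on $[-2W,2W]$, $f\le v+C$ on $\T$, and $|d|W\lesssim\sqrt\tau$, then $\EE(Y-v)_+^2\lesssim\tau^2$.
\end{itemize}
\end{lemma}

The proof is also given in Section \ref{sec_tech}.

\section{MSE bounds for the prefiltered multitaper}

We prove the upper bounds of Theorem \ref{th_main}. Throughout, $V'(0)=Ba_0$.

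\subsection{Away from the threshold}\label{sec_away}
Suppose that $n\ge C_0\sqrt B\,L$, with $C_0$ large. For $a\in B^{-1/2}\mathbb Z$ with $|a|\le\pi/2$, let
\[
\Phi_a=E_a+\sqrt B\,\phi_{1/\sqrt B}.
\]
By \eqref{eq_phi}, the second term changes $\Lambda E_a$ by at most $n/2$. By \eqref{eq_Ea} and \eqref{eq_crit}, $\Phi_a$ is a model at level $\nu=n/6$. Take $K=\lceil(\nu^2/B)^{2/5}\rceil$, so that $BW^2\asymp\tau$. Let $Y_a$ be the associated estimates, and set $\widehat V=\min_aY_a$.

On $[-2W,2W]$ we have
\begin{equation}\label{eq_taylor}
|V-\Phi_a-V(0)-d_a\theta|\lesssim BW^2\lesssim\tau,\qquad d_a=B(a_0-a),
\end{equation}
and $|d_a|W/\sqrt\tau\asymp\sqrt B|a-a_0|$. Lemma \ref{lem_dev}(a) gives
\begin{equation}\label{eq_sum}
\EE\big(V(0)-C\tau-\widehat V\big)_+^2\lesssim\tau^2\sum_ae^{-c\sqrt B|a-a_0|}\lesssim\tau^2 .
\end{equation}
Some grid point has $|a-a_0|\le B^{-1/2}$. For it, Lemma \ref{lem_euler} and \eqref{eq_Ea} give
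\[
V-V(0)\le E_a+\sqrt B|\theta|\le\Phi_a+1 .
\]
Since $\widehat V\le Y_a$, Lemma \ref{lem_dev}(b) gives $\EE(\widehat V-V(0)-C\tau)_+^2\lesssim\tau^2$. Hence the MSE is $O(\tau^2)=O(B^{2/5}n^{-4/5})$.

\subsection{Near and beyond the threshold}
Now let $n<C_0\sqrt B\,L$. By Lemma \ref{lem_euler},
\begin{equation}\label{eq_trivial}
\big|\log x(0)^2-V(0)\big|\le\pi^2B/4+|\log\zeta^2|,
\end{equation}
with $\zeta$ standard normal. Thus $R\lesssim B^2$, which suffices when $B$ is bounded or $n\le-cB$. Moreover, $R$ is non-increasing in $N$, so the second upper bound of the theorem follows from the third at the end of its range. It remains to obtain MSE $O(\Delta^2)$ in two ranges:
\begin{align*}
\text{(I)}\quad& B^{1/2}L^{5/6}\le n< C_0B^{1/2}L, &&\Delta=(B/n^2)^{1/5};\\
\text{(II)}\quad& n\le-B^{1/3}L^{4/9}, &&\Delta=|n|g_0/\ell .
\end{align*}
Here and below,
\[
g_0=\sqrt{|n|/B},\qquad \ell=\log(1/g_0),\qquad r=\sqrt{g_0},\qquad s_1=\frac{|n|}{\eta\ell},
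\]
and $\eta$ is a small absolute constant. Once $\eta$ is fixed, we may assume that $B$ is as large, and $g_0$ as small, as we wish. In range (II), $\Delta\ell\ge L^{2/3}\ge\ell^{2/3}$. In range (I), $\ell\ge L/6$.

\textbf{Step 1.} \emph{A rough estimate.} For $a\in B^{-1}\mathbb Z$ with $|a|\le\pi/2$, the function $\Phi_a=E_a+\beta_{|n|}(\cdot+a)$ is a model at level $|n|$, by \eqref{eq_bump}. Its prefilter $q_a$ satisfies $\EE|x[q_a]|^2\asymp\int e^{V-\Phi_a}d\mu$. Since $V-E_a$ is $\pi B$-Lipschitz, this integral is at least $cB^{-1}e^{V(0)-C|n|g_0}$ for every $a$. By Lemma \ref{lem_euler}, it is at most $Ce^{V(0)}$ for a grid point next to $a_0$.

Any centered complex Gaussian variable $X$ satisfies $\PP(|X|^2\le t\,\EE|X|^2)\lesssim\sqrt t$. We use this with $t=B^{-14}$ for all $a$, and Markov's inequality for the grid point next to $a_0$. With probability $1-O(B^{-6})$,
\begin{equation}\label{eq_pilot}
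\Big|\min_a\log|x[q_a]|^2-V(0)\Big|\le C(|n|g_0+L)\le\frac{s_1r}{40}.
\end{equation}
The last inequality holds because $r\ell$ is small and $|n|r\ge B^{1/6}$. The same construction estimates $V(\pm r)$ to the same accuracy.

\textbf{Step 2.} \emph{Reduction to boundedly many cases.} The function
\[
F(\theta)=V(0)+V'(0)\theta+B\theta^2/2-V(\theta)
\]
is convex on $\mathbb R$, with $0\le F\le B\theta^2$. Put
\[
s_*=\frac{F(r)+F(-r)}r,\qquad b_*=\frac{V(r)-V(-r)}{2r}.
\]
Then $s_*\le2Br$ and $|b_*-V'(0)|\le s_*/2$. Both $s_*$ and $b_*$ depend only on $V(0)$ and $V(\pm r)$. Thus \eqref{eq_pilot} gives estimates $\widehat s_*,\widehat b_*$ with errors at most $s_1/10$.

Let $s$ be the least number in $\{s_1,2s_1,4s_1,\dots\}$ with $s\ge2\widehat s_*$, and let $b$ be a point of $s\mathbb Z$ nearest to $\widehat b_*$. With probability $1-O(B^{-6})$,
\begin{equation}\label{eq_pair}
s_*\le s\le10Br,\qquad |b-V'(0)|\le2s,\qquad\text{and } s=s_1\text{ or } s\le5s_* .
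\end{equation}
For a given $V$, at most $20$ pairs $(s,b)$ satisfy \eqref{eq_pair}.

It suffices to construct, for each fixed pair, an estimator with MSE $O(\Delta^2)$ for all $V$ satisfying \eqref{eq_pair}. Indeed, we use the estimator of the selected pair (or $0$ if it is undefined), and project its value onto the interval with center $\log x(0)^2$ and radius $4B$. By \eqref{eq_trivial}, this interval contains $V(0)$ with probability $1-O(B^{-6})$, and the resulting error has fourth moment $O(B^4)$. The exceptional events therefore contribute $O(B^{-1})=O(\Delta^2)$ to the MSE. Outside them, the squared error is at most the sum of the squared errors of those $20$ estimators.

\textbf{Step 3.} \emph{The estimator for a fixed pair.} Let $\nu=s\ell$ and $g=A_1\sqrt{\nu/B}$. Then
\[
|n|\le\eta\nu,\qquad \nu\le10Br\ell,\qquad g_0\le g\le r^{1/3}/10,\qquad 5s/B\le g .
\]
We use models at level $\eta^2\nu$, with the parameters
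\begin{align*}
\text{(I)}\quad&\delta=\min(\eta^2s,\sqrt B), &&w=1/\delta, &&K=\lceil(\nu^2/B)^{2/5}\rceil;\\
\text{(II)}\quad&\delta=\eta^2s, &&w=\Delta/s, &&K=\lceil\eta^2\Delta\ell\rceil .
\end{align*}
In range (I), $BW^2\asymp\tau$. In range (II), $W\le2\pi\Delta/s\le2\pi\eta g_0$ and $\Delta^3\ell\ge1$. In both ranges we get $\tau\lesssim\Delta$, $2W\le g_0$ and $0\le\log(1/w)\le3\ell$. By \eqref{eq_phi},
\begin{equation}\label{eq_cost}
\|\Lambda(\delta\phi_w)\|_\infty\le C\eta^2\nu,
\end{equation}
with $C$ independent of $\eta$. By \eqref{eq_pair} and convexity we also have
\begin{equation}\label{eq_local}
|b-V'(0)|\le4s,\qquad F(\theta)\le4s|\theta|\quad\text{on }[-2W,2W].
\end{equation}

Consider the grid of those $a\in[-\pi/2,\pi/2]$ with $Ba\in\delta\mathbb Z$ and $|Ba-b|\le5s$. Suppose that to each $a$ we have assigned one or two corrections $\Psi$, not depending on $V$, such that:
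\begin{itemize}
\item[(i)] each $\Phi=E_a+\delta\phi_w+\Psi$ is a model at level $\eta^2\nu$;
\item[(ii)] each $\Psi$ vanishes on $[-2W,2W]$;
\item[(iii)] for each $a$, one of its corrections satisfies $V-V(0)\le E_{a_0}+\Psi$.
\end{itemize}
We claim that, under \eqref{eq_local}, the minimum of the associated estimates $Y$ has MSE $O(\Delta^2)$.

Some grid point has $B|a-a_0|\le\delta$. By (iii), one of its models satisfies
\begin{equation}\label{eq_major}
V-V(0)\le\Phi+\delta w\quad\text{on }\T .
\end{equation}
In range (I), $\delta w=1$ and \eqref{eq_taylor} holds for all the models. The sum in \eqref{eq_sum} is still bounded, because either $\delta=\sqrt B$ or the grid has $O(1)$ points. So the argument of Section \ref{sec_away} applies.

In range (II), there are $O(1)$ models. Since $E_a\le Ba\theta+B\theta^2/2$, each of them satisfies
\[
V-V(0)-\Phi\ge B(a_0-a)\theta-F-\delta\phi_w\ge-CsW\ge-C\Delta
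\]
on $[-2W,2W]$. Also $\delta w\le\Delta$ in \eqref{eq_major}. The claim follows from Lemma \ref{lem_dev} with $d=0$.

\textbf{Step 4.} \emph{Choice of the corrections.} There are three cases.

\emph{Case 1: $|b|\ge4Bg$.} Take $\Psi=\beta_\nu(\cdot+a)$. Property (i) follows from \eqref{eq_Ea}, \eqref{eq_bump} and \eqref{eq_cost}. Property (ii) holds because $|a|\ge3g$ and $2W\le g$. Property (iii) holds because $\Psi\ge0$. This case uses no information on $V$ beyond \eqref{eq_local} and $|V''|\le B$.

\emph{Case 2: $|b|<4Bg$ and $s>s_1$.} Here $|a|,|a_0|\le5g$, so $E_{a_0}-V+V(0)=F$ on $[-1,1]$. Since $s_*\ge s/5$, convexity shows that, for one choice of sign, $F(\pm\theta)\ge s\theta/10$ on $[r,1]$. Let $\kappa(\theta)=\chi(2\theta)\phi_r(\theta-r)$ on $[r,1]$, and $\kappa=0$ on the rest of $\T$. Take the two corrections $\Psi(\theta)=-s\kappa(\pm\theta)/10$. Properties (ii) and (iii) hold, because $2W\le r$ and $\kappa(\theta)\le|\theta|$.

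Since $\kappa''=r^{-1}\mathbf 1_{[r,2r]}+O(1)$, formula \eqref{eq_log} gives
\[
-\Lambda\kappa(\theta)=\frac1{\pi r}\int_r^{2r}\log\frac1{|\theta-y|}\,dy+O(1).
\]
Hence $\|\Lambda\Psi\|_\infty\lesssim\nu$, and $\Lambda\Psi\ge\nu/300$ for $|\theta|\le r^{1/3}$. On that interval, $\Lambda\Psi$ dominates both $|n|$ and \eqref{eq_cost} if $\eta$ is small. Outside it, $B\sigma(\theta+a)\gtrsim Br^{2/3}$ exceeds any fixed multiple of $\nu$. Thus $3\eta^2\nu\le N+\Lambda\Phi\asymp\nu+B|\theta+a|^2$, which proves (i).

\emph{Case 3: $|b|<4Bg$ and $s=s_1$.} In range (I) we have $n=\eta\nu$, so $\Psi=0$ works by \eqref{eq_cost}.

In range (II) we interpolate from the frequencies $\pm\theta_1$, where $\theta_1=9g\asymp g_0$. By convexity, $|F'|\le2s$ on $[-r/2,r/2]$. Hence $V(\cdot\pm\theta_1)$ satisfies \eqref{eq_local} with $b$ replaced by $b\pm B\theta_1$. Since $|b\pm B\theta_1|\ge4Bg$, Case 1 estimates $V(\pm\theta_1)$ with MSE $O(\Delta^2)$. Finally,
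\[
V(0)=\frac{V(\theta_1)+V(-\theta_1)}2-\frac{B\theta_1^2}2+\frac{F(\theta_1)+F(-\theta_1)}2,
\]
and the last term is $O(s_1g_0)=O(\Delta)$. This completes the upper bounds. \qed

\section{Spectra that cannot be told apart}

We now prove the lower bounds of Theorem \ref{th_main}, at the frequency $\xi=0$.

\subsection{A pair of spectra}
Let $0<w\le1/2$ and $0<\alpha\le1$. Let $V_0$ be an even periodic function with $V_0''=(1-\alpha)BE''$ within distance $2w$ of $\{0,\pi\}$, and $V_0''=BE''$ elsewhere. Put
\[
V_1=V_0+\alpha Bw^2\chi_w/\|\chi''\|_\infty .
\]
Both functions belong to $\mathcal V_B$, and \eqref{eq_log} gives
\begin{equation}\label{eq_back}
\big|N+\Lambda V_0-n-B\sigma\big|\le C\alpha Bw\log(1/w).
\end{equation}

Let $k(\theta)$ be the maximum of $|p(\theta)|^2e^{V_0(\theta)}$ over all $p\in\mathcal P_N$ with $\int|p|^2e^{V_0}d\mu=1$. We claim that
\begin{equation}\label{eq_two}
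\int\big(e^{V_1-V_0}-1\big)^2k\,d\mu\lesssim1\quad\Longrightarrow\quad R(N,B)\gtrsim(\alpha Bw^2)^2 .
\end{equation}
Let $\Sigma_0,\Sigma_1$ be the two covariance matrices, and let $H=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\ge0$. By \eqref{eq_cov}, $H$ has the same eigenvalues as the compression of $e^{V_1-V_0}-1$ to $\mathcal P_N\subset L^2(e^{V_0}d\mu)$. So $\|H\|_{HS}^2$ is at most the integral in \eqref{eq_two}. The Kullback--Leibler divergence between the two laws is
\[
\tfrac12\operatorname{trace}\big(H-\log(I+H)\big)\le\tfrac14\|H\|_{HS}^2 .
\]
When this divergence is at most $C$, every test errs with probability at least $e^{-C}/4$ under one of the laws \cite[Theorem 2.2]{Ts}. This proves \eqref{eq_two}.

\subsection{The first two ranges}
Let $n\ge B^{1/2}L^{5/6}$. Put $X=n^2/B\ge L^{5/3}$ and $w=(B^2n)^{-1/5}$. Then
\[
Bw\log(1/w)\lesssim nX^{-3/5}(L+\log X)\lesssim n .
\]
For a small absolute $\alpha$, the error in \eqref{eq_back} is at most $n/2$. Lemma \ref{lem_filter}(b) then gives $k\lesssim n+B|\theta|^2$. Since $Bw^2=X^{-1/5}\le1$, the integral in \eqref{eq_two} is $O(B^2w^5n)=O(1)$. Hence $R\gtrsim X^{-2/5}$, which is the first lower bound. By monotonicity in $N$, we also get $R\gtrsim L^{-2/3}$ for all smaller $n$.

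\subsection{The third range}
Let $n\le-B^{1/3}L^{4/9}$ and $g_0=\sqrt{|n|/B}\le\sqrt\gamma$. Since $|n|g_0\ge L^{2/3}$, we may assume that $|n|g_0$ is large. Otherwise $B$ is bounded and the previous bound suffices.

Choose small absolute constants $c_1,c_2,c_3$, in this order, and set
\[
g=c_1g_0,\qquad h=c_2|n|g,\qquad w=\frac g2,\qquad \alpha=\frac{c_3|n|}{Bw\log(1/w)} .
\]
We choose $c_1$ so that $B\sigma\le|n|/4$ on $[-2g,2g]$, and $c_2$ so that $h\|\Lambda\chi_g\|_\infty\le|n|/4$. We choose $c_3$ so that $\alpha\le1$, the error in \eqref{eq_back} is at most $|n|/4$, and $V_1-V_0\le h/4$.

Let $\omega(\theta)=g^2+4\sin^2(\theta/2)$, and let $p\in\mathcal P_N$ satisfy $\int|p|^2e^{V_0}d\mu=1$. Lemma \ref{lem_filter}(b), with $m=N+\lceil2|n|\rceil$, gives
\begin{equation}\label{eq_apriori}
|p|^2e^{V_0}\lesssim|n|+B|\theta|^2\lesssim B\omega .
\end{equation}
We have $\omega=\varrho^{-1}|1-\varrho e^{i\theta}|^2$, where $0<\varrho<1$ and $(1-\varrho)^2=\varrho g^2$. Therefore
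\[
\|\Lambda\log\omega\|_\infty\le\frac{2\varrho}{1-\varrho}\le\frac2g<\frac{|n|}4 .
\]
Consequently $\Psi=V_0-\log\omega+h\chi_g$ satisfies $N+\Lambda\Psi<0$ on $[-2g,2g]$. By Lemma \ref{lem_max}, $|p|^2e^\Psi$ attains its maximum at a point where $\chi_g=0$. By \eqref{eq_apriori}, that maximum is $O(B)$. It follows that $k\lesssim Bg^2e^{-h}$ on $[-g,g]$, which contains the support of $V_1-V_0$.

The integral in \eqref{eq_two} is thus $O(Bg^3e^{-h/2})=O(he^{-h/2})=O(1)$. We conclude that
\[
R(N,B)\gtrsim\Big(\frac{|n|w}{\log(1/w)}\Big)^2\asymp\frac{|n|^3}{B\log^2(2B/|n|)} .
\]
This completes the proof of Theorem \ref{th_main}. \qed

\section{Tapers fixed in advance}

\subsection{Proof of Theorem \ref{th_mt}}

\textbf{Step 1.} \emph{The upper bound.} Let $N\ge(1+\varepsilon)B\log B$ and $\Phi=\frac\pi2B\phi_{1/B}$. By \eqref{eq_phi}, $\|\Lambda\Phi\|_\infty\le B\log B+CB$. For large $B$, this makes $\Phi$ a model at level $\nu=\varepsilon N/9$. Take $K=\lceil(\nu/B)^{4/5}\rceil$, so that $BW\asymp\sqrt\tau$.

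Since $|V'|\le\pi B/2$, we have $V-\Phi\le V(0)+\pi/2$ on $\T$. On $[-2W,2W]$,
\[
|V-\Phi-V(0)-V'(0)\theta|\lesssim B^2W^2\lesssim\tau .
\]
By Lemma \ref{lem_dev}, $Y$ has MSE $O(1/K)=O((B/N)^{4/5})$, and $e^Y$ is of the form \eqref{eq_mt}.

\textbf{Step 2.} \emph{The matching lower bound.} From now on $\xi=\pi/2$. Let $\widehat S$ be a multitaper estimator with window $\rho$, and suppose that $\log\widehat S$ has MSE at most $\Delta^2$ on $\mathcal V_B$. In this step we may assume that $\Delta$ is small.

Let $V$ be $0$ or $\pm B\cos\theta$, so that $V(\xi)=0$. The variable $X=\widehat S-1$ is a Gaussian polynomial of degree two, so $\|X\|_4\le3\|X\|_2$. The Paley--Zygmund inequality gives $\PP(|X|\ge\|X\|_2/2)\ge1/144$. On the other hand, $\PP(|\log\widehat S|>13\Delta)\le1/169$. Hence $\|X\|_2\lesssim\Delta$ for all three spectra.

It follows that $\int\rho\,d\mu$ and $\int\rho\cosh(B\cos\theta)\,d\mu$ are both $1+O(\Delta)$, and so $B^2\int\rho\cos^2\theta\,d\mu\lesssim\Delta$. Thus $\rho$ has mass at least $1/2$ on $J=\{|\cos\theta|\le C\sqrt\Delta/B\}$.

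Let $Q$ be the real symmetric matrix of the form $\widehat S$, and let $T$ be the $N\times N$ Toeplitz matrix with symbol $\mathbf 1_J$. For $V=0$ we have $2\|Q\|_{HS}^2=\operatorname{Var}\widehat S\lesssim\Delta^2$. Also $\|T\|_{HS}^2\le\operatorname{trace}T=N\mu(J)$. Therefore
\[
\frac14\le\big(\operatorname{trace}QT\big)^2\lesssim\Delta^2N\frac{\sqrt\Delta}B ,
\]
that is, $\Delta^2\gtrsim(B/N)^{4/5}$.

\textbf{Step 3.} \emph{Breakdown.} Let $N\le(1-\varepsilon)B\log B$. The ratio $\widehat S/\EE\widehat S$ is a convex combination of squares of standard normal variables. By concavity of the logarithm,
\begin{equation}\label{eq_jensen}
\log\EE\widehat S-C\le\EE\log\widehat S\le\log\EE\widehat S .
\end{equation}
Let $V_*=B(E-\pi^2/8)$. The functions $0$ and $\pm V_*$ belong to $\mathcal V_B$ and vanish at $\pi/2$. Hence \eqref{eq_jensen} gives $\int\rho e^{\pm V_*}d\mu\lesssim e^{2\Delta}\int\rho\,d\mu$. By the Fej\'er--Riesz theorem, $\rho=|p|^2$ for some $p\in\mathcal P_N$. Lemma \ref{lem_filter}(b), with $\Phi=\pm V_*$ and $m=N+\lceil3B\rceil$, yields
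\begin{equation}\label{eq_nik}
\max\rho e^{|V_*|}\lesssim B^2e^{2\Delta}\max\rho .
\end{equation}

Let $t=c_4B^\varepsilon$, with $c_4$ small. The set $\Omega=\{|V_*|\le t\}$ consists of two intervals around $\pm\pi/2$, of length comparable to $t/B$. Define $\Psi=(V_*^2+t^2)/(2t)$ on $\Omega$ and $\Psi=|V_*|$ elsewhere. Then $\Psi\ge t/2$ and
\[
\Psi''=t^{-1}(V_*')^2\mathbf 1_\Omega+O(B).
\]
Since $|V_*'|=\pi B/2+O(t)$ on $\Omega$, the first term has Lebesgue integral $\pi B+O(t)$ over each of the two intervals. By \eqref{eq_log},
\[
\Lambda\Psi\le-B\log(B/t)+CB\quad\text{on }\Omega .
\]
For small $c_4$ this gives $N+\Lambda\Psi<0$ on $\Omega$. By Lemma \ref{lem_max},
\[
e^{t/2}\max\rho\le\max\rho e^\Psi\le\max\rho e^{|V_*|}.
\]
Comparing with \eqref{eq_nik}, we obtain $\Delta\ge t/4-\log B-C\gtrsim B^\varepsilon$. \qed

\begin{remark}\normalfont
The eigenvalue-weighted Thomson estimator fails much earlier. At $\xi=0$ its window is $K^{-1}\int_{-W}^W|D_N(\theta-y)|^2d\mu(y)$ \cite[Section 7.2]{AR}, and $|D_N(\theta)|^2\ge\sin^2(N\theta/2)$. Take $V=BE$ with $1\le B\le N^2$, and integrate over $|\theta-\pi|\le B^{-1/2}$. This gives $\EE\widehat S\gtrsim e^{\pi^2B/4}/(N\sqrt B)$, whereas $S(0)=1$. By \eqref{eq_jensen}, the worst-case MSE diverges for every choice of $W$ once $B\ge(1+\varepsilon)\frac4{\pi^2}\log N$.
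\end{remark}

\section{Conclusions and outlook}

On the logarithmic scale, the dominance of variance over leakage has a precise limit. Within the classes $\mathcal V_B$, the resolvable dynamic range satisfies $\log(\max S/\min S)\sim\pi^3N/(16G)$, or about $9.19$ decibels per observation. Fixed tapers fall short of this by a factor of order $\log N$. Prefilters selected from the data reach it, and the only property of the Slepian functions that they need is the aggregate estimate \eqref{eq_AR}.

We assumed that $B$ is known, and we determined the risk only up to constant factors. It would also be interesting to treat higher smoothness. Nonnegative windows cannot have vanishing second moments, so that problem calls for a replacement of Lemma \ref{lem_dev}.

\section{Technical lemmas}\label{sec_tech}

\subsection{Proof of Lemma \ref{lem_filter}}

\textbf{Step 1.} Since $\int u\,d\mu=m$, we can split $\T$ into arcs $I_1,\dots,I_m$ with $\int_{I_j}u\,d\mu=1$. Let $h_j\le2\pi/\nu$ be the length of $I_j$, and let $t_j$ be its barycenter for $u\,d\mu$. By regularity, $u\asymp1/h_j$ on $I_j$.

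Fix $\theta$ and put $d_j=|\theta-t_j|$. The arcs with $d_j\le20/\nu$ all have $h_j\asymp1/u(\theta)$. Comparing sums with integrals, we get
\[
\sum_{d_j\le20/\nu}\frac{h_j}{h_j^2+d_j^2}\lesssim u(\theta),\qquad
\sum_{d_j>20/\nu}\frac{h_j}{h_j^2+d_j^2}\lesssim\int_{1/\nu}^\infty\frac{dy}{y^2}=\nu .
\]
Consequently,
\begin{equation}\label{eq_arcs}
\sum_j\frac{h_j}{h_j^2+d_j^2}\lesssim u(\theta),\qquad\sum_j\frac{h_j^2}{h_j^2+d_j^2}\lesssim1 .
\end{equation}

\textbf{Step 2.} We may assume that $\int\Phi\,d\mu=0$. The kernel $\psi(\theta)=\log(4\sin^2(\theta/2))$ has mean zero and Fourier coefficients $-1/|k|$, so
\[
\int\psi(\theta-y)u(y)\,d\mu(y)=-\Phi(\theta).
\]
Let $z_j=\varrho_je^{it_j}$, where $0<\varrho_j<1$ and $(1-\varrho_j)^2=\varrho_jh_j^2$. Define $q(\theta)=\prod_j\varrho_j^{-1/2}(1-\overline{z_j}e^{i\theta})$. Then
\[
\log|q(\theta)|^2+\Phi(\theta)=\sum_j\Big[\log\Big(h_j^2+4\sin^2\frac{\theta-t_j}2\Big)-\int_{I_j}\psi(\theta-y)u(y)\,d\mu(y)\Big].
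\]
If $d_j<2h_j$, both terms in the bracket equal $2\log h_j+O(1)$. If $d_j\ge2h_j$, both equal $\psi(\theta-t_j)+O(h_j^2/d_j^2)$. For the integral, this follows from Taylor's formula at the barycenter, since $|\psi''(y)|\lesssim|y|^{-2}$. The second bound in \eqref{eq_arcs} now proves (a).

\textbf{Step 3.} With $z=e^{i\theta}$, the Takenaka--Malmquist functions
\[
\frac{(1-\varrho_j^2)^{1/2}}{1-\overline{z_j}z}\prod_{l<j}\frac{z-z_l}{1-\overline{z_l}z},\qquad j=1,\dots,m,
\]
form an orthonormal basis of $\{p/q:p\in\mathcal P_m\}$ in $L^2(d\mu)$. The sum of their squared moduli is
\[
\sum_j\frac{1-\varrho_j^2}{|1-\overline{z_j}z|^2}\asymp\sum_j\frac{h_j}{h_j^2+d_j^2}\lesssim u(\theta).
\]
Hence $|p/q|^2\lesssim u\int|p/q|^2d\mu$, and (b) follows from (a). \qed

\subsection{Proof of Lemma \ref{lem_max}}
For $t>0$, the Fej\'er--Riesz theorem gives $|p|^2+t=C_t\prod_j|1-\overline{z_j}e^{i\theta}|^2$, with at most $N-1$ factors and $|z_j|<1$. Expanding in Fourier series,
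\[
\Lambda\log|1-\overline{z_j}e^{i\theta}|^2=1-\frac{1-|z_j|^2}{|1-\overline{z_j}e^{i\theta}|^2}\le1 .
\]
Let $f=\log(|p|^2+t)+\Psi$. At a maximum point of $f$, formula \eqref{eq_diff} gives $0\le\Lambda f\le N+\Lambda\Psi$. The set $\{N+\Lambda\Psi\ge0\}$ is closed, so we may let $t\to0$. \qed

\subsection{Proof of Lemma \ref{lem_dev}}
After rescaling the process, we may assume that $v=0$. Write $(x[p_k])_k=Z\zeta$, where $\zeta$ is a standard real Gaussian vector and $Z$ is a complex matrix. Then $Ke^Y=\zeta^TQ\zeta$, with $Q=\frac12(Z^*Z+\overline{Z^*Z})$. By \eqref{eq_cov}, the matrix $\Gamma=ZZ^*$ has entries $\int p_j\overline{p_k}\,e^fe^\Phi d\mu$.

\textbf{Step 1.} Under the hypotheses of (b), \eqref{eq_window} gives
\[
\EE e^Y=\int\rho e^fd\mu\le\int_J\rho\,(1+d\cdot\theta+Cd^2W^2)\,d\mu+C\tau\le1+C\tau .
\]
Moreover $\|\Gamma\|\le\max e^f\lesssim1$, so
\[
\operatorname{Var}e^Y=2K^{-2}\|Q\|_{HS}^2\le2K^{-2}\|\Gamma\|_{HS}^2\lesssim\tau^2 .
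\]
Since $Y_+\le(e^Y-1)_+$, this proves (b).

\textbf{Step 2.} Assume the hypothesis of (a), and let $t>0$. Neither $Y$ nor $\rho$ depends on the choice of orthonormal basis, so we may take $\Gamma$ diagonal. We use the concavity of $\log\det$, and then Jensen's inequality for each probability measure $|p_k|^2e^\Phi d\mu$, as in Berezin's inequality \cite{Be}:
\[
\log\det(I+tQ)\ge\log\det(I+t\Gamma)\ge K\int\rho\log(1+te^f)\,d\mu .
\]
Since $\EE\exp(-tKe^Y/2)=\det(I+tQ)^{-1/2}$, Markov's inequality gives, for $y>0$,
\begin{equation}\label{eq_chernoff}
\log\PP(Y\le-y)\le\frac K2\Big(te^{-y}-\int_J\rho\log(1+te^{d\cdot\theta})\,d\mu\Big).
\end{equation}

\textbf{Step 3.} First take $t=\tau$. The function $s\mapsto\log(1+\tau e^s)$ is convex, and its second derivative is at least $c\tau$ on $[-1,1]$. Thus
\[
\log(1+\tau e^s)\ge\log(1+\tau)+\frac{\tau s}{1+\tau}+c\tau\min(s^2,|s|).
\]
By \eqref{eq_window}, the linear term integrates to zero over $J$, and $\rho$ has mass at least $1/4$ on $\{\theta\in J:|\theta|\ge cW\}$. Put $z=|d|W/\sqrt\tau$. Since $K\tau^2=1$ and $\tau^{-1}\min(d^2W^2,|d|W)\ge z-1$, \eqref{eq_chernoff} becomes
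\[
\log\PP(Y\le-y)\le C-\frac{1-e^{-y}}{2\tau}-cz .
\]
For $y\ge4$ we also take $t=e^y$. The integral in \eqref{eq_chernoff} is then at least $y/2$, so $\log\PP(Y\le-y)\le-Ky/8$.

We use the first bound for $y\le4$ and the average of the two bounds for $y\ge4$. This gives $\PP(Y\le-y)\lesssim e^{-cy/\tau-cz}$ for all $y>0$. Integrating against $2y\,dy$ proves (a). \qed

\end{document}
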